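# Learning Unambiguous Headed Grammars from Simplest Counterexamples, without Categories

Claude

*Autonomous unpublished manuscript*

## Abstract

We study context-free grammars whose rules have heads and whose languages consist of syntagmas, here sentences paired with their head–dependent links. We prove that every such grammar that is unambiguous relative to syntagmas can be learned exactly by a learner that is shown only the simplest syntagma on which its current conjecture is wrong. The learner needs no categories, no membership queries and no bound on rule length, and the target need not be a regular tree language. It is randomized, and its running time is polynomial in the size of the grammar and the length of the examples needed to distinguish its phrases. Its output is a headed grammar whose derivations are counted modulo 2.

## 1 Introduction

Muresan and Rambow (2007) and Muresan (2012) seek a guarantee that a grammar relating form to meaning can be learned efficiently from a few simple examples. Their grammars generate *syntagmas*, which pair strings with semantic representations. Their guarantee assumes well-foundedness, a known category for every example, nonterminal separability and unambiguity, together with a conformality condition on the sample. Unambiguity is required only of syntagmas: a sentence may have many readings, provided that each reading has one derivation.

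We ask how much can be learned from unambiguity alone. We take the basic case of their semantics, in which a phrase exposes the variable of its head word and a rule links the head daughter to the other daughters. The meaning of a sentence is then its dependency structure, and we write the syntagma for *big table* as `[[big] table]`.

We show that in this case unambiguity suffices, with a teacher who always supplies the simplest counterexample (Theorem 3). It follows that every such grammar has a small representative set of whole sentences, without category labels, from any correctly labeled superset of which it can be learned efficiently.

There are two costs. Counterexamples may be negative. This is unavoidable, since the class contains all finite sets of syntagmas and some infinite ones (Gold, 1967). Also, the learned grammar accepts a syntagma when it has an odd number of derivations, as in Bakinova et al. (2022). Ordinary chart parsing decides this.

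Angluin (1987) learns context-free grammars with short rules by asking about individual nonterminals. Sakakibara (1990) uses queries about derivation skeletons. Habrard and Oncina (2006) and Marušić and Worrell (2015) extend the weighted automaton learner of Beimel et al. (2000) to trees. The tree learners need membership queries and a target recognized by a finite, possibly weighted, tree automaton. Learning from least counterexamples alone was introduced for deterministic string automata by Ibarra and Jiang (1991); see also Birkendorf et al. (2000). We know of no published extension even to tree automata.

Two difficulties separate our problem from these. First, a dependency structure hides the order in which left and right dependents were attached. Each head therefore behaves like a two-tape automaton (Alshawi, 1996), a model for which Yokomori (1996) learns a deterministic subclass. We treat one tape as scalars in a skew field, an idea used for equivalence testing by Harju and Karhumäki (1991) and Worrell (2013). We then clear denominators, as Buna-Marginean et al. (2024) and Aristote et al. (2025) do over commutative rings.

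Second, phrases nest without bound. A prefix of a syntagma leaves a whole stack of phrases unfinished, and learning each level separately would multiply the costs. Our main step predicts all unfinished phrases at once and charges every failure to one global rank.

## 2 Headed Grammars

Let $\Sigma$ be a finite lexicon and let $\Gamma$ consist of $\Sigma$ and the two square brackets. A *phrase* is a string $uhy$, where $h\in\Sigma$ is its *head* and $u,y$ are sequences of trees, its *dependents*. Its *left half* is $uh$. A *tree*, or *syntagma*, is a string $[s]$ with $s$ a phrase. We write $\mathcal P$ and $\mathcal T$ for the sets of phrases and trees. A *context* $c$ is a tree with one subtree replaced by $\square$, and $c\langle t\rangle$ is the result of putting $t$ there.

**Definition 1.** *A headed grammar is a context-free grammar, without cycles of unary rules, whose rules have the forms*
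$$C\to h,\qquad C\to[C_1]\cdots[C_{i-1}]\;C_i\;[C_{i+1}]\cdots[C_k].$$
*It generates the syntagmas $[s]$ such that the start symbol derives $s$. It is unambiguous if each has one derivation. Its size is $|\Sigma|$ plus the total length of its rules.*

Any context-free grammar with lexical rules, no empty rules and no unary cycles takes this form once heads are chosen. Labels on links can be encoded by passing them down to the head words of the dependents.

Figure 1 adds heads to Muresan's running example. The syntagma of `((1))` is `[[(][(]1[)][)]]`. The dependents on the two sides of one head must match, so even this language is not a regular tree language.

```
E → [E] Sum [T]   | T        F → [Lbr] E [Rbr] | N
T → [T] Prod [F]  | F        N → [N] D         | D
```
*Figure 1: A headed grammar for arithmetic (lexical rules omitted).*

**Parity semantics.** Let $K=\mathbb F_2$. A *parity grammar* is any context-free grammar over $\Gamma$ without empty rules or unary cycles. It computes the function $\Gamma^*\to K$ that counts derivations modulo 2. We identify functions with formal series, multiplied by concatenation. An unambiguous headed grammar computes the characteristic function $f$ of its language. This is our only use of unambiguity.

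A function is *homogeneous* if its support lies in one length. The *components* of a function are its restrictions to single lengths.

### 2.1 Properties and Principles for Learning

**1) Simplest counterexamples.** Order $\Gamma^*$ by length and then lexicographically. The learner conjectures a parity grammar supported on $\mathcal T$. The teacher accepts it if it computes $f$, and otherwise returns the least string on which it differs from $f$. The learner need not read a long answer to its end.

**2) Linear form.** Binarize the rules by attaching one dependent at a time, and eliminate unary rules. For a headed grammar of size $d$, this gives row vectors $\Phi(s)\in K^d$ with
$$\Phi(s)=\sum_{s=h}e_h+\sum_{s=ts'}\Phi(s')A(t)+\sum_{s=s't}\Phi(s')B(t),\qquad f([s])=\Phi(s)\gamma. \tag{1}$$
Here $t\in\mathcal T$, $s'\in\mathcal P$, and the matrices $A([s''])$ and $B([s''])$ are linear in $\Phi(s'')$. We say that a function of this form has *dimension* $d$.

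Dimensions add under sums. By the usual product construction, restriction to the language of an $n$-state deterministic automaton multiplies the dimension by at most $n^2$.

**3) Representative length.** The *tree functions* of $f$ are the maps $t\mapsto f(c\langle t\rangle)$. By (1), each has the form $[s]\mapsto\Phi(s)\gamma_c$. Thus the matrix $(f(c\langle t\rangle))_{t,c}$ has rank at most $d$. We call this the *tree rank* of $f$.

The *representative length* $\kappa$ is the least number such that trees and contexts of length at most $\kappa$ attain this rank. Some length parameter is needed, since a small grammar can generate a single, exponentially long sentence.

**4) Explicit functions.** A function is *explicit* if the learner holds a parity grammar for it. Sums, products, components and regular restrictions of explicit functions can be constructed in polynomial time.

A component is a noncommutative arithmetic circuit. Such a circuit can be tested for zero in randomized time polynomial in its size and degree (Bogdanov and Wee, 2005). By restricting to successive prefixes, we can also find its *lead*, the least string in its support.

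**5) Series and rank.** For an alphabet $Y$, let $R=K\langle\!\langle Y\rangle\!\rangle$ be the ring of series $Y^*\to K$. Define the quotient $(\rho/b)(y)=\rho(yb)$. Then
$$\rho=\rho(\varepsilon)+\sum_b(\rho/b)\,b,\qquad(\sigma\rho)/b=\sigma(\rho/b)+(\sigma/b)\rho(\varepsilon).$$

The *width* of a series, or of a vector of series, is the dimension of the $K$-space spanned by it and its iterated quotients. For a series this is the least number of states of a weighted automaton computing it. A nonzero series of width $D$ is nonzero on a word shorter than $D$.

The *inner rank* of a matrix is the least $r$ such that it is the product of a matrix with $r$ columns and a matrix with $r$ rows. For finite $Y$ we use two known facts.

- **(F1)** $R$ embeds in a skew field $\mathcal D$ over which every matrix with entries in $R$ has rank equal to its inner rank over $R$. For polynomial matrices, this is also the inner rank over $K\langle Y\rangle$ (Cohn, 2006, Sections 2.9 and 7.5).
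- **(F2)** An $n\times n$ matrix of affine linear forms of inner rank $n$ becomes invertible under some substitution of $k\times k$ matrices over $\overline K$, for every $k\ge n$ (Derksen and Makam, 2017; Ivanyos et al., 2018).

These facts let us compute ranks. A matrix $M$ given by automata has the form $P(1-L)^{-1}Q$, with $P,Q$ constant and $L$ an $n\times n$ matrix of linear forms. Hence
$$\operatorname{rank}M=\operatorname{rank}\begin{pmatrix}1-L&Q\\P&0\end{pmatrix}-n.$$
Substitute random $k\times k$ matrices over $\mathbb F_{2^e}$, with $k$ at least the size of the block matrix. By (F1), (F2) and the Schwartz–Zippel lemma, the value of $M$ is defined and has rank $k\operatorname{rank}M$, except with probability $\mathrm{poly}(k)2^{-e}$.

All spans over $R$ or $\mathcal D$ below have scalars on the right.

**6) Slices.** Let $Y$ be a set of trees, used as letters. A *row* is a left half $x\in Y^*\Sigma$, and $\|x\|$ is its number of letters, including the head. Put $\Phi_x=\sum_{y\in Y^*}\Phi(xy)\,y$ and $B^*=\sum_{k\geq0}(\sum_{b\in Y}B(b)b)^k$. From (1),
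$$\Phi_h=e_hB^*,\qquad\Phi_{ax}=\Phi_xA(a)B^*. \tag{2}$$

A *slice* of $f$ is a series $\sum_y f(c\langle[xy]\rangle)\,y=\Phi_x\gamma_c$. It has width at most $d\|x\|$, because the entries of the $\Phi_{x'}$, for the nonempty suffixes $x'$ of $x$, span a space closed under quotients.

For finite $Y$, we can compute an automaton for a slice if $f$ is explicit up to a sufficient length, polynomial in $d$ and the size of $(c,x,Y)$. To do so, run the algorithm of Beimel et al. (2000). It learns a series of width at most $D$ in polynomial time from value and equivalence queries, using conjectures with at most $D$ states. An equivalence query need only be checked on words shorter than $2D$, and Property 4 performs this check.

The *phrase functions* of $f$ are the maps $s\mapsto f(c\langle[us]\rangle)$ on $\mathcal P$, with $u\in\mathcal T^*$. Taking $Y=\mathcal T$ in (2) shows that each has the form
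$$\sum_{q=1}^d\Phi^{q}\rho_q, \tag{3}$$
where $\Phi^q$ is the $q$th coordinate of $\Phi$ and $\rho_q$ is a function on $\mathcal T^*$.

**Lemma 1.** *Let $Y$ be finite, $\xi\in\mathcal D^d$ and $\Delta(x)=\Phi_x\xi$. If $\Delta(a_1\cdots a_ph)\ne0$ and $p\ge d$, then $\Delta$ remains nonzero after deleting some nonempty factor of $a_1\cdots a_p$.*

*Proof.* For $0\le i,j\le p$, put $\Delta(a_1\cdots a_ia_{j+1}\cdots a_ph)$ in row $j$ and column $i$ of a matrix. By (2), its rank is at most $d$. If every deletion gave zero, it would be triangular with nonzero diagonal, and so have rank $p+1$. □

**Lemma 2.** *Let $\hat f\ne f$ have dimension $\hat d$ and tree rank at most that of $f$. Then they differ on a tree of length at most $2(d+\hat d)^2(\kappa+1)$.*

*Proof.* Suppose they agree up to that length, and put $D=d+\hat d$. Choose trees $Y=\{t_i\}$ and contexts $c_j$, of length at most $\kappa$, that give a maximal invertible submatrix for $f$. The submatrix for $\hat f$ is the same, and it too is maximal. Thus
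$$f(c\langle t\rangle)=\sum_i\pi_i(t)f(c\langle t_i\rangle)$$
for all $c,t$, where $\pi(t)$ is determined by the values $f(c_j\langle t\rangle)$. The same holds for $\hat f$, with coefficients $\hat\pi(t)$.

The functions agree on $c_j\langle[xy]\rangle$ whenever $xy$ is a phrase over $Y$, $\|x\|\le D$, and $y$ has fewer than $D^2$ letters. Lemma 1 and the width bound, applied to $f-\hat f$, extend this agreement to all phrases over $Y$.

Now expand the dependents of an arbitrary tree one at a time by the displayed identity. Induction on the tree gives $\pi=\hat\pi$. Taking $c=\square$ gives $f=\hat f$, a contradiction. □

### 2.2 Modules as Search Space

In this section we assume access to slices, values of $f$ and arbitrary counterexamples. Section 2.3 will remove the need for the first two.

Consider the phrases $u\,h\,u^{\mathrm{rev}}b$ over some finite $Y$. Their slices are $u^{\mathrm{rev}}b$, and prefixing a dependent $a$ multiplies the slice by $b^{-1}ab$. This describes the language by an automaton over $\mathcal D$, but not by grammar rules. Replacing the slice by $u^{\mathrm{rev}}$ changes the multiplier to $a$, which does give a rule.

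In general we search among the $R$-modules with a given span over $\mathcal D$, and take the largest one consisting of series. It plays the role of the onward form of a subsequential transducer (Oncina et al., 1993).

**Lemma 3.** *Let $J$ be finite, and let $w_1,\dots,w_r\in R^J$ be independent over $\mathcal D$ and given by automata. Let $U$ be their $\mathcal D$-span, and $W$ the $K$-span of them and their iterated quotients. Then*
$$U\cap R^J=gR^r\quad\text{for some }g=(g_1,\dots,g_r)\text{ with }g_i\in W.$$
*We can compute $g$ in randomized polynomial time. Given an automaton for $w\in U\cap R^J$, we can likewise compute automata for the unique $\rho$ with $w=g\rho$.*

*Proof.* Put
$$S=W\cap U,\qquad S'=\{s\in S:s(\varepsilon)=0\text{ and }s/b\in S\text{ for all }b\}.$$
Let $g_1,\dots,g_k$ be a basis of a complement of $S'$ in $S$. Each $s\in S$ can be written $gc+\sum_b s_b\,b$, where $c\in K^k$ and $s_b\in S$ depend linearly on $s$. Iterating gives $s=g\rho$, with $\rho$ computed by an automaton whose state space is $S$. In particular $g$ spans $U$, so $k\ge r$.

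Take any $w\in U\cap R^J$. By (F1), there is a factorization $(g\;\,w)=Q(P\;\,p)$ over $R$ in which $Q$ has $r$ columns. These columns form a basis of $U$.

Suppose $P(\varepsilon)c=0$ with $c\in K^k$. Then $gc$ has zero constant term, and $(gc)/b=Q((Pc)/b)$ lies in $U\cap W$. Hence $gc\in S'$ and $c=0$. It follows that $k=r$ and that $P(\varepsilon)$ is invertible. So $P$ is invertible over $R$, and $w=gP^{-1}p$.

To compute $\rho$ for a given $w$, enlarge $W$ by $w$ and its iterated quotients. In the enlarged $S$, an element $g\rho$ belongs to $S'$ exactly when $\rho(\varepsilon)=0$. Thus $g$ is still a basis of a complement, and the first paragraph applies.

It remains to compute $S$. Make one random substitution as in Property 5, with $e$ large enough for a union bound over all $2^{\dim W}$ elements of $W$. Then $w\in U$ exactly when the columns of its value lie in the column space of the values of $w_1,\dots,w_r$. This condition is $K$-linear in $w$. □

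**The table.** The learner keeps trees $Y=\{t_1,\dots,t_m\}$ and contexts $c_1=\square,\dots,c_m$ such that $(f(c_j\langle t_i\rangle))$ is invertible. Let $\tau_i$ be the combinations of the functions $f(c_j\langle\cdot\rangle)$ with $\tau_i(t_j)=\delta_{ij}$. Then $f=\sum_i f(t_i)\tau_i$.

For $u\in Y^*$, define the *column*
$$H_{i,u}(x)=\sum_{y\in Y^*}\tau_i([uxy])\,y.$$
Its values are combinations of slices, and $H_{i,u}(ax)=H_{i,ua}(x)$. By (2), it has the form $x\mapsto\Phi_x\xi$.

The learner also keeps $r$ columns $I$ and $r$ rows $J_0$ whose matrix is invertible over $\mathcal D$. Necessarily $m,r\le d$. Let $U$ be the $\mathcal D$-span of the columns in $I$, as functions on all rows. Restriction to $J_0$ is a bijection from $U$ to $\mathcal D^{J_0}$.

The *border columns* are all $H_{i,\varepsilon}$, and all $H_{i,ua}$ with $H_{i,u}\in I$ and $a\in Y$. For a border column $H$, let $H^U\in U$ agree with $H$ on $J_0$. A row $x$ is *defective* if $H(x)\ne H^U(x)$ for some border column. Equivalently, adding $x$ and $H$ increases the rank, which we can test.

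To *use* a defective row, we shorten it to $\|x\|\le d$ by Lemma 1, applied to $H-H^U$. We then add it to $J_0$ and add $H$ to $I$.

**The grammar.** For finite $J\supseteq J_0$, put
$$M_J=\{w\in U:w(x)\in R\text{ for all }x\in J\}.$$
Lemma 3 computes a basis of $M_J$ through its values on $J$. It also decides whether $M_{J'}=M_J$ for $J'\supseteq J$: write a basis of $M_{J'}$ as $gP$, and test whether $P(\varepsilon)$ is invertible.

Suppose that $J$ contains $\Sigma$, is suffix-closed, has no defective row, and satisfies $M_J=M_{J\cup YJ}$. Let $g$ be a basis of this module.

Write $g_k$ as a combination of columns $H_{i,u}\in I$, and replace each by $H_{i,ua}^U$. The result belongs to $U$ and equals $g_k(ax)$ at every nondefective row $x$. It therefore belongs to $M_J$, as does $H^U_{i,\varepsilon}$. Lemma 3 now gives automata for $\mu(a)\in R^{r\times r}$ and $\nu_i\in R^r$ such that
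$$g(ax)=g(x)\mu(a),\qquad H_{i,\varepsilon}(x)=g(x)\nu_i\qquad(x\text{ nondefective}). \tag{4}$$

Introduce nonterminals $G=(G_1,\dots,G_r)$ with the equations
$$G=\sum_h h\,g(h)+\sum_jT_j\,G\,\mu(t_j),\qquad T_i=[G\nu_i],\qquad\hat f=\sum_i f(t_i)T_i. \tag{5}$$
Inside the coefficients, each letter $t_j$ stands for $T_j$. Implement the automata for the coefficients by left-linear rules. Then (5) is a headed parity grammar. Its tree functions lie in the span of the $T_i$, so its tree rank is at most $m$.

Define $\hat g(h)=g(h)$ and $\hat g(ax)=\hat g(x)\mu(a)$, and let $\hat\varphi_i(xy)$ be the coefficient of $y$ in $\hat g(x)\nu_i$. For a phrase $s$ with dependents $s_1,\dots,s_p$, equation (5) says
$$T([s])=\sum_{j_1,\dots,j_p}\hat\varphi(s^{j_1\cdots j_p})\prod_kT_{j_k}(s_k), \tag{6}$$
where $s^{j_1\cdots j_p}$ has $t_{j_k}$ in place of $s_k$. By (4), $\hat g=g$ on $J$. Moreover, $\hat\varphi(xy)=\tau([xy])$ unless some suffix of $x$ is defective.

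**Lemma 4.** *From a tree $t$ with $T(t)\ne\tau(t)$, we can find either a defective row, or a subtree of $t$ and a context that enlarge the invertible matrix $(f(c_j\langle t_i\rangle))$.*

*Proof.* Pass to a smallest subtree $[s]$ on which $T$ and $\tau$ differ. Then (6) fails at $s$ when $T$ is replaced by $\tau$ on both sides. For each original dependent $s_k$ in turn, test
$$\tau([s])=\sum_i\tau_i(s_k)\,\tau([s^{k\leftarrow t_i}]),$$
where the superscript denotes replacement of the $k$th dependent.

If the test fails, then for some $j$ the context $c=c_j\langle[s^{k\leftarrow\square}]\rangle$ satisfies
$$f(c\langle s_k\rangle)\ne\sum_i\tau_i(s_k)f(c\langle t_i\rangle).$$
Equality holds for $c_1,\dots,c_m$, so adding $s_k$ and $c$ preserves invertibility.

If the test succeeds, note that the right side of (6), with $\tau$ for $T$, satisfies the same expansion. Some replacement of $s_k$ by a $t_i$ therefore preserves the failure of (6). Make that replacement and continue.

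If all tests succeed, we reach a phrase $xy$ over $Y$ with $\hat\varphi(xy)\ne\tau([xy])$. Some suffix of $x$ is then defective. □

**Algorithm 1** `Top`

1. Conjecture the empty language, and stop if it is accepted. Otherwise let $t_1$ be the counterexample and $c_1=\square$.
2. Set $I,J_0\leftarrow\emptyset$.
3. Let $J$ consist of $\Sigma$ and the nonempty suffixes of the rows in $J_0$.
4. If $J$ has a defective row, use it and go to 3.
5. If $M_{J\cup\{ax\}}\ne M_J$ for some $a\in Y$ and $x\in J$, add $ax$ to $J$ and go to 4.
6. Build the grammar (5).
7. If $T(t_j)\ne\tau(t_j)$ for some $j$, put $t=t_j$. Otherwise conjecture (5), stop if it is accepted, and let $t$ be the counterexample if it is not.
8. Apply Lemma 4 to $t$. Either enlarge $Y$ and go to 2, or use the defective row and go to 3.

Call a function on $\mathcal P$ or $\mathcal T^*$ *multilinear* if, as a function of any one dependent with everything else fixed, it lies in $\mathcal F=\operatorname{span}_K(T_1,\dots,T_m)$. For $\psi$ on $\mathcal P$, write $\psi|_Y$ for the map $x\mapsto\sum_{y\in Y^*}\psi(xy)y$.

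**Theorem 1.** *Let $f$ have dimension $d\ge|\Sigma|$. Then* `Top` *finds a headed parity grammar for $f$ in time polynomial in $d$ and the length $n$ of the longest counterexample. Its conjectures have size polynomial in $d$ and tree rank at most that of $f$. The final grammar has two further properties.*

*(a) $\mathcal F$ is the span of the tree functions of $f$, and $T_i(t_j)=\delta_{ij}$.*

*(b) If $\psi$ is multilinear and $\psi|_Y$ lies in the $\mathcal D$-span of the restricted phrase functions of $f$, then $\psi=\sum_kG_k\rho_k$ for some functions $\rho_k$ on $\mathcal T^*$.*

*Proof.* The number $m$ increases at most $d$ times. For fixed $m$, so does $r$. Every $H_{i,u}\in I$ has fewer than $d$ letters in $u$.

Fix $I$ and $J_0$. Let $W_0$ be spanned by the columns of their matrix and all iterated quotients of these columns. Each entry has width at most $2d^2$, so $\dim W_0\le2d^4$. By Lemma 3, $M_J$ is generated by the $K$-space
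$$\{w\in M_J:w|_{J_0}\in W_0\}.$$
Each addition in line 5 strictly decreases this space. There are thus at most $2d^4$ additions, so the number and the letter counts of the rows in $J$ are polynomial in $d$. Hence so is the size of (5).

Trees in $Y$ have length at most $n$, and each new context exceeds an earlier one in length by $O(n^2)$. This proves the bounds.

At termination $f=\hat f$, so $\mathcal F$ contains every tree function of $f$, and hence the $m$ independent functions $\tau_i$. Together with the test in line 7, this gives $T=\tau$ and proves (a).

By (6), $\hat\varphi(s)=\tau([s])$ on all phrases over $Y$. Every column therefore lies in $\hat gR^r$. Since $\dim U=r$, we obtain $U=\hat g\mathcal D^r$, and agreement on $J_0$ gives $\hat g=g$.

By (a), each restricted phrase function is a $K$-combination of columns, so it lies in $U$. Under the assumptions of (b), then, $\psi|_Y\in M_J=\hat gR^r$. Substituting $T_j$ for $t_j$ recovers $\psi$ from $\psi|_Y$, by multilinearity, and turns $\hat g$ into $G$. This proves (b). □

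### 2.3 Learning One Length

Suppose that $f$ is explicit below length $N$. We now learn its component of length $N$ from simplest counterexamples alone.

Consider a finite prefix-free set of words. The *cylinder* of a prefix $w$ consists of the words that extend it. A *scan* visits prefixes depth first, in lexicographic order. At $w$ it attempts to determine the target on the whole cylinder, and it visits the children of $w$ only if the attempt fails.

The target is known before the cylinder, and every conjecture includes that known part. The least counterexample therefore lies in the cylinder exactly when the conjecture is wrong there. At a leaf, one conjecture determines the value.

**Lemma 5.** *Suppose the words have length at most $N$. Suppose also that an integer potential in $[0,P]$ never decreases, and that whenever the attempt at $w$ fails, the potential is larger on finishing $w$ than on entering it. Then at most $NP$ attempts fail.*

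*Proof.* Failed nodes with no failed child are processed in disjoint time intervals, so there are at most $P$ of them. Every failed node is a prefix of one of these. □

The next lemma is a weighted, finite version of the result of Ibarra and Jiang (1991).

**Lemma 6.** *Let $\Lambda$ be a prefix-free set of words of length at most $N$, accepted by a given deterministic automaton. A series $F$ of width at most $D$, supported on $\Lambda$, can be learned from lexicographically least counterexamples in time polynomial in $N$, $D$ and the size of that automaton. The conjectures are weighted automata supported on $\Lambda$.*

*Proof.* Scan $\Lambda$. For each finished node $p$, store the series $F_p(z)=F(pz)$. These series lie in a space of dimension at most $D$.

At a new node, guess a linear combination of the stored series whose nodes reach the same automaton state. Choose it to be consistent with the counterexamples received during this attempt. Each counterexample strictly shrinks an affine space of dimension at most $D$. After at most $D+1$ conjectures, the attempt has succeeded or no combination remains.

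Apply Lemma 5, taking as potential the sum, over automaton states, of the dimensions of the stored spans. Each stored series is a constant, a combination of earlier ones, or $\sum_a aF_{pa}$. So one automaton state per visited node suffices. □

**The library.** Now scan the trees of length $N$. At a prefix $w$, let $f_{<w}$ be the restriction of $f$ to the trees of length $N$ before its cylinder. This function is explicit. By Property 2 it has dimension $O(dN^2)$, and its representative length is at most $N$.

We can therefore run `Top` on $f_{<w}$ without the teacher. Property 6 supplies slices, and Lemma 2 and Property 4 supply counterexamples. For the rest of this section, $Y$, $T$, $G$, $\mathcal F$ and multilinearity refer to this run.

The tree functions of $f_{<w}$ are homogeneous, so $\mathcal F$ is closed under taking components. Gaussian elimination gives a homogeneous basis $(\theta_b)_{b\in Z}$ of $\mathcal F$, where $Z$ is a set of trees, $\theta_b$ has lead $b$, and $\theta_b(b')=0$ for other $b'\in Z$. A multilinear function $\rho$ on $\mathcal T^*$ then satisfies
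$$\rho=\sum_{b_1\cdots b_q\in Z^*}\rho(b_1\cdots b_q)\,\theta_{b_1}\cdots\theta_{b_q}. \tag{7}$$

Call a finite family $\mathcal B$ of nonzero homogeneous multilinear functions on $\mathcal P$ *reduced* if their leads are distinct and no lead is a proper prefix of a string in any of their supports. A phrase is *normal* if no lead is a prefix of it. A function $\psi$ on $\mathcal P$ has *slice width* at most $D$ if, for every left half $x$, the series $y\mapsto\psi(xy)$ on $\mathcal T^*$ has width at most $D$.

We use the members of $\mathcal B$, the $\theta_b$ and the closing bracket as *tokens*, ordered lexicographically by their leads. The *spelling* of a token word is the concatenation of these leads. For a series $F$ on token words, let $F^\circ$ be obtained by multiplying out the tokens.

In every set of token words used below, the tokens that can follow a given prefix have prefix-incomparable leads, and all spellings have the same length. Spelling is then injective and preserves lexicographic order. Since leads of homogeneous functions multiply,
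$$\text{the lead of }F^\circ\text{ is the spelling of the least word in the support of }F. \tag{8}$$

The division in the next lemma is the usual one for right ideals of free algebras (Cohn, 2006). What we need is its width bound.

**Lemma 7.** *Let $\mathcal B$ be reduced. Every finitely supported $\psi$ on $\mathcal P$ has a unique expression*
$$\psi=\sum_{\beta\in\mathcal B}\beta\,\rho_\beta(\psi)+\omega,$$
*with each $\rho_\beta(\psi)$ finitely supported on $\mathcal T^*$ and $\omega$ supported on normal phrases. If $\psi$ is multilinear, so are the $\rho_\beta(\psi)$ and $\omega$. If $\psi$ has slice width at most $D$, each $\rho_\beta(\psi)$ has width at most $|\mathcal B|D$.*

*In time polynomial in $d$ and $N$, we can construct an explicit reduced family that generates the same right module as the components of the $G_k$ of length at most $N$.*

*Proof.* For existence, repeatedly cancel the least nonnormal string. This introduces only larger strings of the same length. For uniqueness, the leads of the products $\beta y$, with $y\in\mathcal T^*$, are distinct and nonnormal. Division is thus linear and preserves lengths.

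For a tree $t$, define $\psi/t$ on $\mathcal P$ by $(\psi/t)(s)=\psi(st)$. Then
$$\psi/t=\sum_\beta\beta(\rho_\beta/t)+\sum_\beta(\beta/t)\rho_\beta(\varepsilon)+\omega/t.$$
The last two terms are supported on normal phrases. By uniqueness,
$$\rho_\beta(\psi)/t=\rho_\beta(\psi/t).$$
Consequently, $\rho_\beta(\psi)(y)$ is a fixed linear functional of $s\mapsto\psi(sy)$. This proves multilinearity of $\rho_\beta(\psi)$, and hence of $\omega$.

A phrase whose left half is not that of a lead is normal. So $\rho_\beta(\psi)$ depends only on the restriction of $\psi$ to at most $|\mathcal B|$ left halves. That restriction has width at most $|\mathcal B|D$, and the last display gives the same bound for $\rho_\beta(\psi)$.

To construct the family, process the components of the $G_k$ by increasing length. Divide each by the family built so far, and add its remainder if that is nonzero. The family stays reduced and generates the required module.

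Each component $\psi$ is multilinear, and it has polynomial slice width by Property 6. By (7), its division has the form $\psi=F^\circ+\omega$, where $F$ has polynomial width and is supported on token words $\beta\theta_{b_1}\cdots\theta_{b_q}$ of one spelled length.

We find $F$ by Lemma 6, simulating the teacher. By (8), the least nonnormal string in the support of $\psi-\hat F^\circ$ spells the least counterexample to $\hat F$, and Property 4 finds that string. The grammar for $\omega$ shares the nonterminals of earlier tokens, so sizes grow additively. □

**Predicting a cylinder.** Suppose that $w$ leaves $k$ brackets open. Its completions have the unique form
$$s_1\,]\;s_2\,]\cdots s_k\,].$$
The *segment* $s_j$ is a phrase if the $j$th innermost open phrase still lacks its head, and is a sequence of trees otherwise. Let $f_w(s_1,\dots,s_k)$ be the value of $f$ on the completed tree if its length is $N$, and zero otherwise.

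A *section* of $f_w$ is obtained by fixing all segments but one. It is a *phrase section* if the free segment is a phrase. A *tree section* is obtained by fixing everything except one dependent of one segment.

We say that the library *covers* $w$ if all tree sections lie in $\mathcal F$ and all phrase sections have remainder zero on division by $\mathcal B$.

**Lemma 8.** *If the library covers $w$, then $f_w$ can be learned from simplest counterexamples in time polynomial in $d$ and $N$, apart from writing the known part of each conjecture.*

*Proof.* Let $\Lambda$ consist of the token words $\sigma_1]\cdots\sigma_k]$ whose spelling has length $N-|w|$. Here $\sigma_j$ is a sequence of $\theta$-tokens, preceded by one member of $\mathcal B$ when segment $j$ is a phrase. This set is prefix-free and has a deterministic automaton of polynomial size.

Define a linear map $\Theta_j$ from finitely supported functions on segment $j$ to functions of $\sigma_j$. For a sequence of trees, it is restriction to $Z^*$. For a phrase, it is
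$$(\Theta_j\psi)(\beta\theta_{b_1}\cdots\theta_{b_q})=\rho_\beta(\psi)(b_1\cdots b_q).$$
Put $F=(\Theta_1\otimes\cdots\otimes\Theta_k)f_w$. These maps preserve spelled length, so $F$ is supported on $\Lambda$.

By coverage, every section $\psi$ is multilinear. Lemma 7 and (7) then give $(\Theta_j\psi)^\circ=\psi$. Applying this to one segment after another gives $F^\circ=f_w$.

We next bound the width of $F$. By (1), the vector of each open phrase is linear in the vector of its open dependent. On completions of the correct length,
$$f_w(s_1,\dots,s_k)=V_1(s_1)V_2(s_2)\cdots V_k(s_k)\gamma,$$
where $V_1$ is a row vector and the other $V_j$ are $d\times d$ matrices.

The entries of $V_j$ obey (1), with a unit vector in place of the vector of the open dependent. Truncate them to segments of length at most $N$. Property 6 then gives them polynomial slice width, or polynomial width if the segment is a sequence of trees. By Lemma 7, the entries of $\Theta_jV_j$ have polynomial width.

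Now $F$ is the restriction to $\Lambda$ of
$$(\Theta_1V_1)\,]\;(\Theta_2V_2)\,]\cdots(\Theta_kV_k)\,]\;\gamma.$$
An automaton for this product runs the automata for the entries in succession, passing one matrix index across each bracket. Their sizes add, and $k\le N$. Thus $F$ has polynomial width.

Finally, apply Lemma 6 to $F$. For a conjecture $\hat F$, submit the known part of $f$ plus $w\hat F^\circ$. By (8), a simplest counterexample inside the cylinder spells, after $w$, the least counterexample to $\hat F$. Any other answer shows that $\hat F^\circ=f_w$. □

**Algorithm 2** `Scan`$(w)$

1. Run `Top` on $f_{<w}$, and construct the tokens.
2. Run the procedure of Lemma 8. If a conjecture has no error in the cylinder, record it and return. Abandon the attempt if it exceeds the time bound of that lemma or cannot proceed.
3. For each $a\in\Gamma$ in order, call `Scan`$(wa)$ if $wa$ extends to a tree of length $N$.

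The initial call has as $w$ the opening bracket. Everything recorded is correct, whether or not the library covers $w$.

**Theorem 2.** *If $f$ has dimension $d\ge|\Sigma|$ and is explicit below length $N$, then* `Scan` *learns its component of length $N$ with at most $2dN^2$ failed attempts. The grammar it adds has size polynomial in $d$ and $N$. The time is polynomial in $d$, $N$ and the size of the known part.*

*Proof.* For a finite family $\Psi$ of finitely supported functions on $\mathcal P$, let $\operatorname{rk}\Psi$ be the least $r$ for which there are functions $\chi_1,\dots,\chi_r$ on $\mathcal P$ such that every member of $\Psi$ has the form $\sum_l\chi_l\rho_l$, with $\rho_l$ on $\mathcal T^*$. This number is monotone in $\Psi$ and does not depend on a library.

If all members of $\Psi$ are multilinear, then $\operatorname{rk}\Psi$ equals the $\mathcal D$-rank of their restrictions to $Y$. Indeed, restricting a factorization gives a factorization over $R$. Conversely, (F1) gives a factorization over $R$ with that many terms, and substituting $T_j$ for $t_j$ turns it into one for $\Psi$.

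Consider the sections of $f_v$ for all finished nodes $v$. Take as potential
$$\dim_K\operatorname{span}(\text{tree sections})+\operatorname{rk}(\text{phrase sections}).$$
Tree sections are components of tree functions of $f$, so the first term is at most $dN$. Phrase sections are components of phrase functions. By (3), they are generated by the components of the $\Phi^q$ of length at most $N$, so the second term is also at most $dN$.

Suppose that the potential is the same on finishing $w$ as on entering it. Nodes finished before entry have cylinders wholly before $w$. Their tree sections are therefore tree functions of $f_{<w}$, and their phrase sections, which form a family $\Psi$, are phrase functions of $f_{<w}$.

Since the first term has not increased, Theorem 1(a) puts every tree section of $f_w$ in $\mathcal F$. Every phrase section $\psi$ of $f_w$ is thus multilinear, as are the members of $\Psi$.

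Since the second term has not increased, $\operatorname{rk}(\Psi\cup\{\psi\})=\operatorname{rk}\Psi$. Hence $\psi|_Y$ lies in the $\mathcal D$-span of the restrictions of $\Psi$. Theorem 1(b) gives $\psi=\sum_kG_k\rho_k$. Taking components places $\psi$ in the module generated by $\mathcal B$, so its remainder is zero.

The library therefore covered $w$, and the attempt succeeded by Lemma 8. Lemma 5 now applies with $P=2dN$. There are at most $1+2|\Gamma|dN^2$ visited nodes. Each takes polynomial time and adds a grammar of size polynomial in $d$ and $N$. □

### 2.4 Learnability Theorem

**Theorem 3 (Learnability Theorem).** *There is a randomized learner with the following property. Let the target be an unambiguous headed grammar of size $d$ and representative length $\kappa$. The learner is given $\Sigma$ and $\delta>0$, and receives only the simplest counterexamples to its conjectures. With probability at least $1-\delta$, it halts in time polynomial in $d$, $\kappa$ and $\log(1/\delta)$. Its output is a headed parity grammar, of size polynomial in $d$, that accepts exactly the target syntagmas.*

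*Proof.* First suppose that a bound $d$ is known. Run `Top` on $f$, sending its conjectures to the teacher. By Theorem 1 and Lemma 2, their counterexamples have length at most $\mathrm{poly}(d)(\kappa+1)$. So `Top` makes polynomially many requests for values and slices, all of polynomial size.

By Property 6, each request can be answered once $f$ is explicit up to a polynomial length. Obtain the necessary lengths in increasing order by Theorem 2. During a scan of length $N$, only the first $N+1$ symbols of an answer are read, and acceptance is treated as the absence of an error in the cylinder. The total time is polynomial in $d$ and $\kappa$.

If $d$ is unknown, double a guess $d'$, starting from $|\Sigma|$. Abandon a run when it cannot proceed or exceeds one of the bounds proved above, each of which is computable from $d'$ and the lengths seen so far. The matrix $(f(c_j\langle t_i\rangle))$ always consists of true values, even when $d'$ is too small. Hence Lemma 2 still bounds the counterexample lengths. A run ends successfully only when the teacher accepts, and every run with $d'\ge d$ does so.

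Randomness is used only for zero tests, ranks and subspaces, each of which has a unique correct answer. Make the $i$th such computation err with probability at most $\delta/(2i^2)$. □

**Corollary 1 (Representative set).** *Every unambiguous headed grammar has a set $E_R$ of syntagmas, marked grammatical or ungrammatical, of total length polynomial in $d$ and $\kappa$, with the following property. From any correctly marked sample containing $E_R$, an equivalent headed parity grammar can be computed without a teacher, in randomized time polynomial in $d$, $\kappa$ and the sample size.*

*Proof.* We use the simulation of Goldman and Mathias (1996). Fix all choices of bases canonically, so that the error-free run is unique. Let $E_R$ consist of the counterexamples it reads in full.

Answer each conjecture with the least sample element it misclassifies, accepting if there is none. Every answer that was read in full is reproduced. Every other counterexample is replaced by one at least as long, or by acceptance, and the scan treats these alike. □

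**Corollary 2.** *Theorem 3 and Corollary 1 hold for unambiguous regular tree grammars over a known ranked alphabet, with terms ordered by their bracketed encodings.*

*Proof.* Encode $\sigma(t_1,\dots,t_k)$ as $[\sigma\,t_1\cdots t_k]$. Replace a rule $C\to\sigma(C_1,\dots,C_k)$ by $C\to C_\sigma[C_1]\cdots[C_k]$ and $C_\sigma\to\sigma$. □

Corollary 2 also reaches mildly context-sensitive syntax. In the canonical lexicalized linear context-free rewriting systems of Kuhlmann (2013), the term of composition operations can be read off the possibly non-projective dependency structure. When such a grammar is unambiguous relative to these structures, it is an unambiguous regular tree grammar for those terms. It is therefore learnable, given its inventory of operations.

## 3 Conclusions

For headed context-free grammars, unambiguity relative to syntagmas is enough for exact polynomial-time learning from simplest counterexamples. Categories, separability, conformality and bounds on rule length can all be dropped. The learner recovers a grammar for the examples behind it, and uses that grammar to predict every unfinished phrase ahead of it.

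The theorem covers the dependency part of Muresan's semantic representations, not arbitrary constraints. Allowing two exposed variables would already be a large step. A phrase could expose its first and last words, and rules could link only adjacent words, so the meaning would reveal nothing. The problem would then include learning all unambiguous context-free grammars from strings. We also leave open whether arbitrary counterexamples with membership queries suffice, and whether the output can be made unambiguous.
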